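# The Limits of Demand-to-Come Information in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

*The randomized linear programming (RLP) method computes network bid prices from the distribution of total demand to come and ignores the order in which that demand will arrive. We bound what any method of this kind can guarantee. Requests are independent across periods with time-varying probabilities, itineraries have at most $L$ legs, and legs have at least $c$ seats. The best worst-case fraction of the optimal expected revenue then lies between constant multiples of $L^{-1/c}$ and $(\ln(2L)/L)^{1/c}$, and it falls short of one by an amount of exact order $\min\{1,\sqrt{\ln(2L)/c}\}$. Both guarantees are met by policies that use only mean demands. We also show that, under low-before-high arrivals, the expected perfect information revenue can exceed the optimal revenue by a factor of order $(L/\ln(2L))^{1/c}$, even with integer allocations. Finally, for every capacity, we give single-leg examples with many fare classes in which exact RLP bid prices earn an arbitrarily small fraction of the optimal revenue, while deterministic bid prices are nearly optimal.*

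Many network revenue management methods summarize the future by a forecast of total remaining demand. The deterministic linear programming (DLP) method uses the mean of this forecast. The RLP method, analyzed by TALLURI AND VAN RYZIN (1999), uses its whole distribution. Those authors found that RLP performed less consistently on a network where low fares booked first, and they asked whether variations of the method could earn more. We study the worst-case limits of every variation that relies on the same information.

## 1. INTRODUCTION AND OVERVIEW

CONSIDER A NETWORK with $m$ legs, $n$ itineraries, a 0–1 incidence matrix $A$ with columns $A^j$, fares $r\ge0$, and integer capacities $x$. Superscripts index components of vectors. There are $K$ periods, and $k$ counts the periods remaining. Period $k$ brings at most one request, which is for itinerary $j$ with probability $p_k^j$. Periods are independent, and each request must be accepted or rejected on arrival.

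An itinerary may be any nonempty set of legs. Such sets can be turned into paths by adding connecting legs of ample capacity, which at most doubles their length.

Let $Y_k$ be the vector of total demand in periods $k,\dots,1$, and define

$$v(x,Y)=\max\{r^\top y: Ay\le x,\ 0\le y\le Y\}.\tag{1}$$

Let $J$ be the optimal expected revenue of a policy that knows all the $p_k^j$ but does not see future requests. The perfect information (PI) and DLP approximations satisfy

$$J\le J^{\rm PI}=Ev(x,Y_K)\le v(x,EY_K)=J^{\rm LP}.$$

Let $\mu(x,Y)$ be an optimal vector of dual prices for the capacity constraints in Eq. 1. With remaining capacity $x$ in period $k$, the *exact RLP policy* accepts a request for $j$ if it fits and $r^j>E\mu(x,Y_{k-1})^\top A^j$. In practice the expectation is estimated by simulation. The *DLP policy* uses $\mu(x,EY_{k-1})$ instead.

### 1.1 Demand-to-Come Policies

A *demand-to-come policy* knows $A$, $r$, $x$, and $K$. Its decision in period $k$ may depend on the requests seen so far, on its own random numbers, and on the distributions of $Y_K,\dots,Y_{k-1}$. It is given nothing else about how future demand is spread over time. It need not use bid prices, and it has unlimited computing power.

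This class contains DLP and RLP with any sample size, variance reduction scheme, and fixed reoptimization schedule. It also contains the directional derivative variant of Talluri and van Ryzin (1999) and rules based on finite differences of the PI revenue, such as that of BESBES, KANORIA, AND KUMAR (2022). Methods that work backward through period-by-period forecasts, such as that of ADELMAN (2007), lie outside it.

Consider all instances in which each itinerary has at most $L$ legs and each leg has at least $c$ seats, where $L$ and $c$ are positive integers. Let $\alpha(L,c)$ be the supremum of the numbers $a$ for which one demand-to-come policy earns at least $aJ$ on all these instances. The benchmark is the optimal *nonanticipating* policy, so any shortfall is due to ignoring the timing of demand.

### 1.2 Results and Earlier Work

Write $\ell=\ln(2L)$. We prove that, for all $L$ and $c$,

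$$\frac1{11}\Big(\frac1L\Big)^{1/c}\le\alpha(L,c)\le4000\Big(\frac{\ell}{L}\Big)^{1/c},\tag{2}$$

$$\frac1{1300}\min\Big\{1,\sqrt{\ell/c}\Big\}\le1-\alpha(L,c)\le\min\Big\{1,5\sqrt{\ell/c}\Big\}.\tag{3}$$

Our main contributions are the upper bound in Eq. 2 and the lower bound in Eq. 3. The opposite bounds come from policies of a standard type that use only means. Thus, in this model, the full distribution improves the worst-case revenue fraction by a factor of at most $O(\ell^{1/c})$, and the worst-case loss by at most a constant factor. The constants have not been optimized.

Positive results for demand-to-come policies typically fix the network and the fares. TOPALOGLU (2009) proves asymptotic optimality for RLP as demand and capacity are scaled, and VERA AND BANERJEE (2021) obtain bounded regret under regularity conditions on arrivals. Our bounds range over all networks and booking patterns, so they do not conflict with these results.

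The closest work concerns the *order-competitive ratio* of EZRA, FELDMAN, GRAVIN, AND TANG (2023), which compares online algorithms that do and do not know the arrival order. EZRA AND GARBUZ (2023) bound this ratio by $O(\ln\ln n/\ln n)$ for general downward-closed constraints on $n$ elements, and by $1-\Omega(1/\sqrt c)$ for a single resource. Our impossibility results hold in their model and give the joint dependence on $L$ and $c$. From them we take the idea of hiding which subproblem arrives in a favorable order, and the three-fare example in Section 3.

For the weaker comparison with a clairvoyant who makes integer allocations, FOTAKIS, PLATANOS, AND TOLIAS (2025) show that the worst-case gap is $O(L^{1/c})$ and $\Omega((L/\ln L)^{1/(c+1)})$. The same authors (2026) obtain $\Omega(L/\ln L)$ for $c=1$. To our knowledge, the exponent $1/c$ in the lower bound on this gap is new for $c\ge2$. Equation 2 obtains it for demand-to-come policies against a benchmark with no clairvoyance at all. Our layers of many cheap and few expensive requests follow the "big decisions first" principle of RUBINSTEIN AND SINGLA (2026).

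Section 2 proves the upper bound in Eq. 2 and treats low-before-high arrivals. Section 3 proves the lower bound in Eq. 3. Section 4 gives the policies based on means, Section 5 examines RLP itself, and Section 6 concludes.

## 2. A BOUND FOR ALL DEMAND-TO-COME POLICIES

IN THIS SECTION and the next, we fix a set of periods, each of which can bring only one specified itinerary, and arrange them in a random order indexed by $\sigma$. The distribution of demand to come depends only on the *set* of periods remaining. It therefore reveals no more about $\sigma$ than do the identities of the periods that have begun.

Let $J_\sigma$ be the optimal revenue for order $\sigma$. If a policy earns at most $aEJ_\sigma$ on average over $\sigma$, then it earns at most $aJ_\sigma$ for some $\sigma$. So it suffices to bound average revenue.

### 2.1 Cells and Legs

We first make legs with $c$ seats imitate resources with one seat. Fix an integer $g\ge3$. Take a set of *cells*, partitioned into *groups* of $cg$ cells. Every $c$-element subset of a group is a leg with $c$ seats.

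An itinerary is specified by a set of cells, at most one from each group, and it uses every leg that contains one of those cells. The number of legs containing a given cell is

$$\binom{cg-1}{c-1}=\frac1g\binom{cg}{c}\le\frac{(eg)^c}{g}.\tag{4}$$

LEMMA 1. *A set of requests in which no cell is used twice is feasible. Conversely, if a feasible set contains more than $c$ requests that use a given group, then no cell of that group is used twice.*

*Proof.* The first claim holds because each leg has $c$ cells and $c$ seats. For the second, suppose two requests share a cell of the group, and choose $c-1$ further requests that use the group. These $c+1$ requests use at most $c$ of its cells. Some leg contains all those cells, and that leg is oversold. □

### 2.2 The Instance

Set

$$\lambda=\lceil\ln g\rceil,\qquad T=g\lambda,\qquad M=2T,\qquad Q=4T+1.$$

Note that $\lambda\ge2$ and $\ln T\le2\lambda$. Write $[M]=\{1,\dots,M\}$.

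*Layers.* There is a layer $(s,h)$ for each *stage* $s\in[T]$ and *tier* $h\in[T]$. It has

$$N_{sh}=cg\,M^T\,Q^{\,T^2-(s-1)T-h}$$

cells and is partitioned into groups. Thus, in lexicographic order, each layer is $Q$ times smaller than the one before. Each cell has a *label* $z\in[M]^T$, and all labels occur equally often in each layer.

*Itineraries.* An itinerary of layer $(s,h)$ has fare $1/N_{sh}$. It consists of a *home* cell in that layer, a *type* $\theta\in[M]$, and a list of *side cells*. The possible lists are the outcomes of the following independent draws:

1. For each $h'<h$, draw a uniform cell of layer $(s,h')$.
2. For each $t<s$, draw a uniform tier $h'$, and then a uniform cell of layer $(t,h')$ among those whose label has $z^s=\theta$.

Every combination of home, type, and list is a separate itinerary with its own period. Its request probability is one quarter of the probability of drawing its list. Each pair of home and type therefore has expected demand $1/4$.

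An itinerary has fewer than $2T$ cells, all in different layers. By Eq. 4, its number of legs is at most

$$2\lambda(eg)^c.\tag{5}$$

*Order.* Let $\sigma^1,\dots,\sigma^T$ be independent and uniform on $[M]$. An itinerary of stage $s$ is *early* if its type is $\sigma^s$, and *late* otherwise. Stages occur in the order $1,\dots,T$. Within a stage, the early periods come first, in decreasing order of tier. The late periods follow, in increasing order of tier. Remaining ties are broken by a fixed rule.

In each stage, then, one hidden type books high-before-low and the others book low-before-high. We will see that the late types yield little revenue. To serve the early type of stage $s$, a policy must have kept cells with $z^s=\sigma^s$ free in the earlier stages. This is cheap if $\sigma$ is known, but demand to come does not reveal $\sigma^s$ in time.

### 2.3 Proof of the Bound

LEMMA 2. *For every $\sigma$, $J_\sigma\ge T^2/16$.*

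*Proof.* Call an itinerary of stage $s$ *eligible* if it is early and the label of its home satisfies $z^{s'}\ne\sigma^{s'}$ for all $s'>s$. At least a fraction $1-T/M=1/2$ of the homes in each layer meet this condition. Accept a request if it is eligible and none of its cells is in use. By Lemma 1, this policy is feasible.

Consider an eligible request $j$ of stage $s$. None of its side cells is the home of a request already accepted. Indeed, the eligible requests of lower tiers in stage $s$ come after $j$, and the side cells of $j$ in earlier stages have $z^s=\sigma^s$. Hence $j$ is accepted unless another early request has the same home as $j$, or has a side cell among the cells of $j$.

The expected number of requests of the first kind is at most $1/4$. For the second kind, fix a cell of $j$ in a layer of size $N$. It can be a side cell only for lexicographically later layers, whose total expected early demand is at most $N/(4(Q-1))$. For any home and type, the draws select this cell with probability at most

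$$\max\{1/N,\ M/(TN)\}=2/N.$$

Summing over the cells of $j$ gives an expected number of at most $T/(Q-1)=1/4$.

Periods are independent, so $j$ is accepted with probability at least $1/2$ given that it arrives. Each of the $T^2$ layers therefore earns at least $\frac12\cdot\frac14\cdot\frac12=\frac1{16}$. □

Now fix an arbitrary policy. Call a cell *closed* if it is the home of an accepted request and more than $c$ accepted requests have homes in its group. By Lemma 1, no further request using a closed cell can be accepted. Let $\rho_{sh}$ be the fraction of cells of layer $(s,h)$ that are closed after the last period of that layer.

In a group with more than $c$ accepted homes, those homes are distinct and closed. Each other group holds at most $c$ accepted homes, and the layer has $N_{sh}/(cg)$ groups. Hence, on every sample path,

$$\text{revenue from layer }(s,h)\le\rho_{sh}+1/g.\tag{6}$$

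LEMMA 3. *Under any nonanticipating policy, even one that knows $\sigma$, the expected revenue from the late requests of a stage is at most $2\ln T+2+\lambda$.*

*Proof.* Fix the stage $s$ and let $P_h=\sum_{h'<h}\rho_{sh'}$. This quantity is determined before the late periods of tier $h$ begin. Given the past, the expected total fare of the late tier-$h$ requests whose side cells in stage $s$ are not closed is

$$\frac{M-1}{4}\prod_{h'<h}(1-\rho_{sh'})\le Te^{-P_h}.$$

The tiers with $P_h\ge2\ln T$ therefore contribute at most $1$ in total expectation. The other tiers form an initial segment on which $\sum_h\rho_{sh}\le2\ln T+1$. By Eq. 6, they contribute at most $2\ln T+1+T/g$, and $T/g=\lambda$. □

The next lemma shows that a policy that has sold much cannot have spared many types. Let $Z$ be uniform on $[M]^T$, and let $E_Z$ denote expectation over $Z$ alone.

LEMMA 4. *Let $W:[M]^T\to[0,T]$ have mean $w=E_ZW(Z)\ge1$. Let $\beta_s$ be the fraction of $\theta\in[M]$ for which $E_Z[W(Z)\mid Z^s=\theta]<w/2$. Then $\sum_s\beta_s\le8\ln T$.*

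*Proof.* Call such a $\theta$ *light* for $s$. Let $B=\sum_s\beta_s$, and let $X$ count the $s$ for which $Z^s$ is light. Let $E'$ denote expectation under the distribution with density $W/w$ relative to the uniform one. This density is at most $T$, and the definition of light gives $E'X\le B/2$. By Jensen's inequality and the independence of the coordinates under the uniform distribution,

$$e^{-B/2}\le E'e^{-X}\le T\,E_Ze^{-X}=T\prod_s\big(1-(1-e^{-1})\beta_s\big)\le Te^{-(1-1/e)B}.$$

The claim follows because $1/2-1/e>1/8$. □

LEMMA 5. *Averaged over $\sigma$, every demand-to-come policy has expected revenue at most $16\lambda T$.*

*Proof.* For a label $z$, take the fraction of closed cells among the cells of layer $(t,h)$ with that label, at the end of stage $t$. Let $\phi_t(z)\in[0,1]$ be the average of this fraction over $h$. Then

$$E_Z\phi_t(Z)=\frac1T\sum_h\rho_{th}.$$

For type $\theta$ in a stage $s>t$, the side cell drawn in stage $t$ is closed with probability $E_Z[\phi_t(Z)\mid Z^s=\theta]$.

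Let $\tau$ be the first stage for which $\sum_{t\le\tau}E_Z\phi_t(Z)\ge2\ln T$, with $\tau=T$ if there is none. Put $W=\sum_{t\le\tau}\phi_t$ and $w=E_ZW(Z)$. Then $w\le2\ln T+1$. By Eq. 6, the revenue through stage $\tau$ is at most

$$Tw+T^2/g\le T(2\ln T+1+\lambda).\tag{7}$$

Suppose $\tau<T$, so that $w\ge2\ln T\ge1$, and condition on the history through stage $\tau$. Through the end of any stage $t$, the order of the periods so far and the set of periods remaining depend only on $\sigma^1,\dots,\sigma^t$. Since $\tau$ is a stopping time, each $\sigma^s$ with $s>\tau$ is still uniform, and the future requests keep their original probabilities.

An early request of stage $s>\tau$ can be accepted only if its side cells in stages $1,\dots,\tau$ are not closed. The conditional expected total fare of such requests is

$$\frac T4\cdot\frac1M\sum_{\theta}\prod_{t\le\tau}\big(1-E_Z[\phi_t(Z)\mid Z^s=\theta]\big)\le\frac T4\cdot\frac1M\sum_\theta e^{-E_Z[W(Z)\mid Z^s=\theta]}\le\frac T4\big(\beta_s+e^{-w/2}\big).$$

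Here $e^{-w/2}\le1/T$. By Lemma 4, the sum over $s>\tau$ is at most

$$\frac T4(8\ln T+1)\le T(2\ln T+1).\tag{8}$$

All remaining revenue comes from late requests. Adding Eqs. 7 and 8 to $T$ times the bound of Lemma 3 gives $T(6\ln T+4+2\lambda)\le16\lambda T$. □

THEOREM 1. *For all positive integers $L$ and $c$, $\alpha(L,c)\le4000(\ell/L)^{1/c}$.*

*Proof.* Let $G=(L/\ell)^{1/c}$ and $g=\lfloor G/(4e)\rfloor$. If $g<3$, the claimed bound exceeds one. Otherwise, use the instance above. Because $g\le L$, we have $\lambda\le\ln L+1\le2\ell$. By Eq. 5, each itinerary has at most

$$4\ell(G/4)^c=4^{1-c}L\le L$$

legs. Lemmas 2 and 5 give $\alpha(L,c)\le256\lambda/T=256/g$. Finally, $g\ge3G/(16e)$, so $256/g\le4000/G$. □

### 2.4 Low-Before-High Arrivals

Talluri and van Ryzin (1999) suggested that the PI approximation is especially optimistic when low fares book first. A single stage of our instance shows how large this effect can be.

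THEOREM 2. *For all $L$ and $c$, there is a network with at most $L$ legs per itinerary and $c$ seats per leg, together with a set of single-itinerary periods, with the following property. If $J_\uparrow$ and $J_\downarrow$ are the optimal revenues when the periods occur in increasing and decreasing order of fare, then*

$$0<J_\uparrow\le4000(\ell/L)^{1/c}J_\downarrow.$$

*The same inequality holds with $J_\downarrow$ replaced by the expected PI revenue, even if PI allocations must be integer.*

*Proof.* Choose $g$ as in Theorem 1. If $g<3$, a single sure request suffices. Otherwise, keep only the itineraries of stage 1 and type 1. In decreasing order, the proof of Lemma 2 gives at least $1/16$ per layer, so $J_\downarrow\ge T/16$. In increasing order, the proof of Lemma 3, with $1$ in place of $M-1$, gives $J_\uparrow\le2\ln T+2+\lambda\le6\lambda$. Thus $J_\uparrow/J_\downarrow\le96/g\le4000/G$. The expected integer PI revenue does not depend on the order and is at least $J_\downarrow$. □

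For $c=1$, the comparison with the PI revenue recovers the bound of Fotakis, Platanos, and Tolias (2026).

## 3. THE LARGE-CAPACITY CASE

THEOREM 1 SAYS NOTHING when $c$ is large relative to $\ln L$. For this case, we start from a version of the single-resource example of Ezra and Garbuz (2023). We then place about $\ln L$ copies of it on one network, using complementary itineraries as in AGRAWAL, WANG, AND YE (2014).

Let $b$ be an odd positive integer. A *block* consists of three runs of $b$ periods. The first run brings $b$ sure requests at fare 5. Of the other two, one brings $b$ sure requests at fare 4, and the other brings a request at fare 8 with probability $1/2$ in each period. The fare-8 run precedes the fare-4 run in order $+$ and follows it in order $-$. Let $V_+$ and $V_-$ be the optimal revenues on one leg with $b$ seats, and let $\bar V=(V_++V_-)/2$.

LEMMA 6. *Suppose the two orders are equally likely and are not revealed during the first run. Then every nonanticipating policy with $b$ seats earns at most $\bar V-\sqrt b/32$ in expectation.*

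*Proof.* Let $H$ be the fare-8 demand and $\pi_y=P(H\ge y)$. With $x$ seats left after the first run, the optimal further revenue is $\sum_{y=1}^x(4+4\pi_y)$ in order $+$ and $\sum_{y=1}^x\max\{4,8\pi_y\}$ in order $-$. Define

$$\Delta_+(y)=4\pi_y-1,\qquad\Delta_-(y)=\max\{4,8\pi_y\}-5.$$

Both are nonincreasing, so $V_\pm=5b+\sum_{y=1}^b\Delta_\pm(y)^+$, where $a^+=\max\{a,0\}$. A policy that chooses $x$ without knowing the order earns at most

$$5b+\tfrac12\sum_{y=1}^b\big(\Delta_+(y)+\Delta_-(y)\big)^+.$$

Compare this with $\bar V$ term by term. Every $y$ contributes a nonnegative amount to the difference. If $3/8\le\pi_y\le1/2$, then $\Delta_+(y)\in[1/2,1]$ and $\Delta_-(y)=-1$, so $y$ contributes at least $1/4$. Now $\pi_{(b+1)/2}=1/2$ and $\pi_{b+1}=0$, while $\pi_y-\pi_{y+1}=P(H=y)\le1/\sqrt b$. There are therefore at least $\sqrt b/8$ such values of $y$. □

THEOREM 3. *For all positive integers $L$ and $c$, $1-\alpha(L,c)\ge\min\{1,\sqrt{\ell/c}\}/1300$.*

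*Proof.* Let $d=1+\lfloor\log_2L\rfloor$, so that $d\ge\ell/2$. Let $b$ be the smallest odd integer with $b\ge c/d$. Create a leg with $db$ seats for each subset $S\subseteq[d]$.

Run $d$ blocks in succession, with independent uniform orders $\sigma^i\in\{+,-\}$. The three itineraries of block $i$ use the legs $S$ with $i\in S$. At the end, for each $i$, there are $b$ sure requests for a *filler* itinerary, which has fare 8 and uses the legs with $i\notin S$. Every itinerary has $2^{d-1}\le L$ legs.

Suppose $z^i$ requests of block $i$ and $f^i$ of its fillers are accepted. Maximizing the load over $S$ shows that this is feasible exactly when

$$\sum_i\max\{z^i,f^i\}\le db.\tag{9}$$

A policy that knows $\sigma$ can give $b$ seats to each block and accept all fillers. Hence $EJ_\sigma\ge d(\bar V+8b)$.

For a demand-to-come policy, let $R^i$ be the revenue from the first $\min\{z^i,b\}$ requests it accepts in block $i$. These acceptances form a randomized single-leg policy that has no information on $\sigma^i$ during the first run. By Lemma 6, $ER^i\le\bar V-\sqrt b/32$. Since $f^i\le b$, we have $(z^i-b)^++f^i\le\max\{z^i,f^i\}$. By Eq. 9, all other accepted requests number at most $db$, and each pays at most 8.

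The policy therefore earns at most $d(\bar V+8b)-d\sqrt b/32$. Using $\bar V\le8b$, we obtain $1-\alpha(L,c)\ge1/(512\sqrt b)$. Finally, $b\le c/d+2\le6\max\{1,c/\ell\}$ and $512\sqrt6<1300$. □

## 4. POLICIES THAT USE ONLY MEAN DEMAND

WE NOW PROVE the remaining inequalities in Eqs. 2 and 3. The first uses a standard scaling of the DLP solution, as in Fotakis, Platanos, and Tolias (2025). The second adapts the single-resource rule and time-reversal argument of DINEV AND WEINBERG (2023). The rate $1-O(1/\sqrt c)$ for one resource is due to ALAEI (2014). KESSELHEIM, RADKE, TÖNNIS, AND VÖCKING (2014) obtain the rate in Eq. 3 for arrivals in uniformly random order.

In the following lemma, time runs forward.

LEMMA 7. *Let $I_1,I_2,\dots$ be independent Bernoulli variables with means $q_t$, and let $0<\epsilon\le1/2$ and $b>1$. Define $U_0=0$ and*

$$U_t=\big(U_{t-1}+I_t\mathbf 1\{U_{t-1}\le b-1\}-(1+\epsilon)q_t\big)^+.$$

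*Then $P(U_t>b-1)\le3\epsilon/(e^{\epsilon(b-1)}-1)$ for every $t$.*

*Proof.* Note that $0\le U_u\le b$ for all $u$. Fix $t$, put $\xi_u=I_u-(1+\epsilon)q_u$, and define the backward sums $S_0=0$ and $S_i=\xi_t+\dots+\xi_{t-i+1}$.

Suppose $U_t>b-1$, and let $t_0<t$ be the last time at which $U$ is zero. For $t_0<u\le t$ we have $U_u\le U_{u-1}+\xi_u$. Hence $S_i\ge U_t-U_{t-i}>-1$ for $i\le t-t_0$, and $S_{t-t_0}>b-1$. So $S$ exceeds $b-1$ before it falls to $-1$ or below. Let $\pi$ be the probability of this last event.

Because $e^\epsilon-1\le\epsilon(1+\epsilon)$, we have $Ee^{\epsilon\xi_u}\le1$, and $e^{\epsilon S_i}$ is a supermartingale. Stop it when $S$ leaves $(-1,b-1]$ or when $i=t$. The stopped sum is at least $-3$, so

$$1\ge\pi e^{\epsilon(b-1)}+(1-\pi)e^{-3\epsilon}.$$

Rearranging and using $1-e^{-3\epsilon}\le3\epsilon$ gives the claim. □

PROPOSITION 1. *Suppose itineraries have at most $L$ legs and legs have at least $c$ seats. One demand-to-come policy earns at least $L^{-1/c}J^{\rm LP}/11$, and another earns at least $(1-5\sqrt{\ell/c})J^{\rm LP}$. Both use only the means of demand to come.*

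*Proof.* Let $y$ solve the initial DLP and let $\gamma\in[0,1]$. Independently declare each request for $j$ a *candidate* with probability $\gamma y^j/EY_K^j$. The candidates have expected total fare $\gamma J^{\rm LP}$, and the expected number that use leg $i$ is at most $\gamma x^i$.

For the first policy, take $\gamma=(2L)^{-1/c}/e$ and accept every candidate that fits. By a union bound over sets of $x^i$ periods, the probability that $x^i$ earlier candidates used leg $i$ is at most

$$\frac{(\gamma x^i)^{x^i}}{x^i!}\le(e\gamma)^{x^i}\le\frac1{2L}.$$

The current request is independent of the past, so each candidate is accepted with probability at least $1/2$. The bound follows from $\gamma/2\ge L^{-1/c}/(4e)$.

For the second policy, let $\epsilon=2\sqrt{\ell/c}$. We may assume $\epsilon\le1/2$, since the claim is otherwise trivial. Take $\gamma=1-2\epsilon$ and $b=\epsilon c=4\ell/\epsilon>1$. For each leg, run the recursion of Lemma 7, where $I_t$ indicates a candidate using that leg. The current value of $q_t$ can be computed from $p_k=EY_k-EY_{k-1}$. A leg *passes* a candidate if $U_{t-1}\le b-1$, regardless of what the other legs do. Accept a candidate if all its legs pass it.

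Leg $i$ passes at most $b+(1+\epsilon)\gamma x^i\le x^i$ candidates, so the policy is feasible. Also, $\epsilon(b-1)\ge4\ell-1/2\ge3\ell$ and $e^{3\ell}-1\ge7L$. By Lemma 7 and a union bound, a candidate is refused with probability at most $3\epsilon/7$. The revenue is thus at least

$$(1-2\epsilon)(1-\epsilon/2)J^{\rm LP}\ge(1-5\sqrt{\ell/c})J^{\rm LP}.\qquad\square$$

Since $J\le J^{\rm LP}$, Proposition 1 and Theorems 1 and 3 establish Eqs. 2 and 3.

## 5. SOME COMMENTS ON THE RLP METHOD ITSELF

ON A SINGLE LEG, Eq. 3 shows that a suitable demand-to-come policy earns a fraction $1-O(1/\sqrt c)$ of the optimum. The exact RLP policy has no positive guarantee at any capacity. It is known that hindsight values can mislead an online policy (see MERCIER AND VAN HENTENRYCK, 2007). In the example below, a small overestimate of the value of waiting compounds over many fare classes.

THEOREM 4. *For every $c\ge1$ and $0<\epsilon<1/2$, there is a single-leg instance with $c$ seats on which the exact RLP policy earns at most $\epsilon J$, whichever optimal dual prices it uses, while the DLP policy earns at least $(1-\epsilon)J$. The number of fare classes depends on $c$ and $\epsilon$.*

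*Proof.* In each of the last $c+1$ periods, a request at fare 1 arrives with probability $\eta=\epsilon/(2(c+1))$. Let $H$ be the number of these requests and let $q=P(H=c+1)=\eta^{c+1}$. Define

$$r^j=1-(1-q/2)^j,\qquad j=0,1,\dots,d,$$

where $d\ge2$ is large enough that $r^d\ge1-\epsilon$. Before the last $c+1$ periods, classes $d,d-1,\dots,1$ arrive in that order. Class $j$ has $c+1$ sure requests at fare $r^j$. Clearly $cr^d\le J\le c$.

Suppose all $c$ seats remain when a class-$j$ request arrives. By complementary slackness, the dual price in Eq. 1 is at least the fare of any class whose demand exceeds $c$. The price is therefore always at least $r^{j-1}$ (note that $r^0=0$), and it is at least 1 when $H=c+1$. Hence

$$E\mu\ge r^{j-1}+q(1-r^{j-1})>r^{j-1}+\frac q2(1-r^{j-1})=r^j.\tag{10}$$

By induction, RLP rejects all of classes $d,\dots,1$. It earns at most $EH=\epsilon/2\le\epsilon J$.

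The DLP price for the first request is $r^d$, so that request is rejected. Each later class-$d$ request finds some $x\ge1$ seats left and $x-1$ class-$d$ requests still to come. The linear program then allocates $1-\epsilon/2$ seats to class $d-1$. Its price is $r^{d-1}$, and the request is accepted. Thus DLP earns $cr^d\ge(1-\epsilon)J$. □

Equation 10 is strict, so the failure of RLP is not caused by ties. The inequality also survives the addition of independent, continuous, nonnegative noise to the simulated demands. In that case, the conditions of Talluri and van Ryzin (1999) for an unbiased gradient estimator hold. By the law of large numbers, the sampled method makes the same rejections with probability tending to one as the sample size grows. More accurate estimation of the gradient therefore cannot repair the example.

## 6. CONCLUSIONS

WITH INDEPENDENT, TIME-VARYING ARRIVALS, the distribution of total demand to come is worth little more in the worst case than its mean. No variation of RLP that uses only this information can improve the exponent $1/c$ or the order of the loss in Eq. 3. Doing so requires information about when demand will arrive.

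A factor of $(\ln(2L))^{1/c}$ remains between the two sides of Eq. 2. It is bounded when $c\ge\ln\ln(2L)$, but we have not removed it for fixed $c$. The networks of Section 2 are also very large, and all our examples have sharply separated booking periods. It would be useful to know the exact value of $\alpha(2,c)$, which covers one-stop networks, and how quickly the loss disappears as booking curves become more alike.
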